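\documentclass[oneside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Sem}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathbb{I}}
\DeclareMathOperator{\dom}{dom}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\scalar}[2]{\langle #1, #2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\triang}{\hfill$\triangle$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
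\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title[A short proof of controllability on graph-like manifolds]{A short proof of quantum controllability on graph-like manifolds under spectral conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{81Q93, 81Q35, 35Q41}

\begin{document}

\begin{abstract}
Balmaseda, Lonigro and P\'erez-Pardo showed that a quantum particle on a Thick Quantum Graph is approximately controllable by a time-dependent magnetic potential, or by the gauge-equivalent quasi-$\delta$ boundary conditions. They assume that one Hamiltonian of the family has rationally independent spectral gaps, and that the induced electric potential couples its consecutive eigenfunctions. We give a short proof under the same assumptions, using neither a controllability theorem for bilinear systems nor a stability theorem for time-dependent forms. The controls have small slope but may jump and, as in the original proof, solutions of the boundary system are continued across the jumps in the magnetic gauge. We show that this convention cannot be dropped. We also show that, for rationally independent gaps, approximate controllability with smooth controls holds exactly when the Laplacians of the family have no common non-trivial invariant subspace.
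\end{abstract}

\maketitle

\section{Introduction}

For quantum systems with an infinite-dimensional state space, exact controllability typically fails \cite{BMS82}, and one asks instead whether every state can be steered close to every other. For bilinear Hamiltonians $H_0+v(t)H_1$ with discrete spectrum, general sufficient conditions were found by Galerkin methods in \cite{CMSB09,BCCS12}. The problem is more delicate when the control changes the domain of the Hamiltonian. This happens for moving boundaries \cite{DJT22}, for point interactions \cite{BLP24b}, and for time-dependent boundary conditions \cite{BP19}.

Balmaseda, Lonigro and P\'erez-Pardo \cite{BLP23} studied two problems of this kind on Thick Quantum Graphs, which are networks whose wires are manifolds of any dimension. In a \emph{quantum induction control system} the control $u$ scales a magnetic potential, and its derivative $u'$ scales an electric one. In a \emph{quasi-$\delta$ boundary control system} it scales the phases in the vertex conditions. Their main result is that, under the spectral conditions of \cite{CMSB09}, the first system is approximately controllable by piecewise differentiable controls of arbitrarily small slope. A gauge transformation then carries the result over to the second.

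Their proof has three stages. The theorem of \cite{CMSB09} provides a control $v$ for an auxiliary bilinear system. Next, sawtooth functions $u$ with $u'=v$ are shown to reproduce the auxiliary dynamics in a weak norm, by a stability theorem in a scale of Hilbert spaces (see \cite{BLP24a} for a full account). Finally, the convergence is upgraded to the norm of the state space. We know of no other proof. The operator-theoretic method of Keyl \cite{Key18} shortens the first stage when the eigenvalues are rationally independent, but it does not address the other two.

In this article we prove the same results, under the same assumptions, from two short arguments. The first replaces the stability theory. All the Laplacians involved agree on functions supported away from the boundary. On such a function, a controlled evolution of duration $\tau$ is therefore cancelled, up to $O(\tau^2)$, by a backward evolution with frozen control, and backward evolutions are available by recurrence. It follows that the boundary conditions can be moved by any amount while the state is left almost unchanged (Proposition~\ref{prop:move}). The second argument replaces the Galerkin method. Kronecker's theorem allows one to change the phase of a single eigenvector, and together with irreducibility this gives transitivity on the unit sphere (Proposition~\ref{prop:transitive}). Apart from textbook facts, the only results we quote are Kronecker's theorem and Kisy\'nski's existence theorem for the Schr\"odinger equation.

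Several ingredients are due to others. The gauge transformation, and the use of jumps to reset the control, are taken from \cite{BP19,BLP23}. Recurrence is used to reverse a drift in \cite{BB14,Key18}, and the combination of Kronecker's theorem with the Lie algebra of a strongly closed group is that of \cite{Key18}. That rank-one controls reduce controllability to irreducibility was shown by Godsil and Severini \cite{GS10} for finite graphs, and by Lonigro \cite{Lon27} for drifts with discrete spectrum. Proposition~\ref{prop:transitive} is a variant of their results and uses the same commutators as \cite[Lemma~2]{Lon27}, although its proof needs no reduction to finite dimensions. The step that we believe to be new is Proposition~\ref{prop:move}.

One point in the result on boundary control needs care. The proof in \cite{BLP23} continues solutions across the jumps of $u$ in the magnetic gauge, and we prove the theorem in that sense. If the wave function of the boundary system is required to be continuous in time instead, the spectral conditions do not suffice, and we give a counterexample. For rationally independent gaps and piecewise smooth controls, the conclusion then holds if and only if the Laplacians form an irreducible family. In that case smooth controls, and hence strong solutions, are enough. This was left open in \cite[Section~6]{BLP23}.\footnote{A statement with smooth controls in dimension one appears earlier in \cite[Corollary~5.5]{BP19}, where it is derived by approximating piecewise smooth controls. The obstruction to an approximation of this type is discussed in \cite[Section~6]{BLP23}.}

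Section~\ref{sec:main} introduces the two systems and states the main results. Section~\ref{sec:groups} contains the abstract part of the argument, and the proofs are completed in Section~\ref{sec:control}. Smooth controls and the counterexample are treated in Section~\ref{sec:further}, on which the main proofs do not depend.

\section{Mathematical Preliminaries and Main Results}\label{sec:main}

A \emph{Thick Quantum Graph} \cite[Section~4]{BLP23} consists of a finite graph $(V,E)$, a compact Riemannian manifold $\Omega=\bigsqcup_{e\in E}\Omega_e$ with Lipschitz and piecewise smooth boundary, and a partition of $\partial\Omega$. The partition has an external part $\Gamma_{\mathrm{ext}}$ and interfaces $\Gamma_{v,e}\subset\partial\Omega_e$ with pairwise disjoint closures. Here $v\in V$ and $e$ runs over the set $E_v$ of edges at $v$, a loop being counted twice. The interfaces at $v$ are identified with a reference one by fixed unitary operators $T_{v,e}\colon L^2(\Gamma_{v,e})\to L^2(\Gamma_{v,0})$, and $\Gamma_v$ denotes their union.

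We write $\Hil=L^2(\Omega)$, with scalar product antilinear in the first argument, and $\varphi,\psi$ for the traces of $\Phi,\Psi\in H^1(\Omega)$. Given real numbers $\chi=(\chi_{v,e})$, let
\[
\Hil^+(\chi)=\bigl\{\Phi\in H^1(\Omega)\bigm| \varphi|_{\Gamma_{\mathrm{ext}}}=0,\ \ e^{-i\chi_{v,e}}T_{v,e}\,\varphi|_{\Gamma_{v,e}}\text{ is independent of }e\in E_v\text{ for each }v\bigr\},
\]
and $\Hil^+=\Hil^+(0)$. Fix $\delta_v\in(-\pi,\pi)$ for $v\in V$ and a real function $\Theta\in C^\infty(\Omega)$. For $a\in\R$ put
\[
Q_a(\Phi,\Psi)=\scalar{\dd\Phi+ia\Phi\,\dd\Theta}{\dd\Psi+ia\Psi\,\dd\Theta}+\sum_{v\in V}\tan(\delta_v/2)\,\scalar{\varphi}{\psi}_{L^2(\Gamma_v)}.
\]
For every $\epsilon>0$ one has $\norm{\varphi}^2\le\epsilon\norm{\dd\Phi}^2+C_\epsilon\norm{\Phi}^2$ \cite[Theorem~1.5.1.10]{Gri85}. Hence, for $a$ in a bounded set and $m$ large, $Q_a(\Phi,\Phi)+m\norm{\Phi}^2$ is equivalent to $\norm{\Phi}^2_{H^1}$. On any closed subspace of $H^1(\Omega)$ containing $H^1_0(\Omega)$, the form $Q_a$ thus defines a self-adjoint operator, which has compact resolvent by Rellich's theorem.

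\begin{definition}
Let $H_a$ be the magnetic Laplacian defined by $Q_a$ on $\Hil^+$. The \emph{quantum induction control system} is the Schr\"odinger equation with Hamiltonian $H_{u(t)}+u'(t)\Theta$.
\end{definition}

\begin{definition}
Fix $\bar\chi=(\bar\chi_{v,e})$ and let $L_a$ be the Laplacian defined by $Q_0$ on $\Hil^+(a\bar\chi)$. The \emph{quasi-$\delta$ boundary control system} is the Schr\"odinger equation with Hamiltonian $L_{u(t)}$. An induction system is \emph{associated} with it if $\Theta=\bar\chi_{v,e}$ on every $\Gamma_{v,e}$.
\end{definition}

These are the systems of \cite[Definitions~5.5 and~5.7]{BLP23}. For associated systems $e^{ia\Theta}\Hil^+=\Hil^+(a\bar\chi)$. Since $Q_0(e^{ia\Theta}\Phi,e^{ia\Theta}\Psi)=Q_a(\Phi,\Psi)$, it follows that
\begin{equation}\label{eq:gauge}
L_a=e^{ia\Theta}H_a\,e^{-ia\Theta}.
\end{equation}
For an arbitrary $\Theta$ we take \eqref{eq:gauge} as the definition of $L_a$, which is then the operator of $Q_0$ on $e^{ia\Theta}\Hil^+$. Let $\D=C_c^\infty(\Omega^\circ)$ and let $\Delta\ge0$ be the Laplace--Beltrami operator. Integration by parts gives
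\begin{equation}\label{eq:local}
\xi\in\dom L_a\quad\text{and}\quad L_a\xi=\Delta\xi\in\D\qquad\text{for all }\xi\in\D,\ a\in\R.
\end{equation}

The existence of the dynamics is classical.

\begin{theorem}[Kisy\'nski {\cite[Section~8]{Kis64}}; see also {\cite[Theorem~3.1]{BLP24a}}]\label{thm:kis}
Let $H(t)$, $t\in[0,T]$, be self-adjoint operators, uniformly bounded from below, whose closed forms $h_t$ have a common domain. Suppose that $t\mapsto h_t(\Phi,\Psi)$ is $C^2$ for all $\Phi,\Psi$ in that domain. Then there is a unitary propagator $U(t,s)$ such that $\Phi(t)=U(t,s)\Phi$ solves $i\Phi'(t)=H(t)\Phi(t)$ weakly if $\Phi$ is in the form domain, and strongly if $\Phi\in\dom H(s)$.
\end{theorem}

Strong solutions are unique, because the equation conserves the norm. For $u\in C^\infty([0,T])$ the theorem applies to the induction system, and we denote by $U_u(t)$ its propagator from time $0$ to time $t$. By \eqref{eq:gauge} and the product rule,
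\begin{equation}\label{eq:W}
W_u(t)=e^{iu(t)\Theta}\,U_u(t)\,e^{-iu(0)\Theta}
\end{equation}
gives the strong solutions of $i\Psi'=L_{u(t)}\Psi$ with initial value in $\dom L_{u(0)}$.

\begin{definition}\label{def:admissible}
Fix $r>0$. A control $u\colon[0,T]\to\R$, $T>0$, is \emph{admissible} if it is a concatenation of finitely many $C^\infty$ functions on compact intervals, each with $|u'|<r$. For such a control, $U_u(t)$ is the ordered product of the propagators of the pieces, and $W_u(t)$ is defined by \eqref{eq:W}.
\end{definition}

Admissible controls may jump, like the sawtooth controls of \cite{BLP23}. In the terminology of that paper they belong to $C^1_{\mathrm{pw}}([0,T])$, and $U_u$ is a piecewise weak solution of the induction system. The curve $W_u(t)\Psi_0$ is the solution of the boundary system used in \cite[Theorem~5.8 and proof of Theorem~2.9]{BLP23}.

\begin{assumption}\label{ass}
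For some $a\in\R$, the operator $H_a$ has an orthonormal basis of eigenvectors $\{\Phi_n\}_{n\ge1}$, with eigenvalues $\lambda_n$ listed in any order, such that:
\begin{enumerate}[label=\textit{(A\arabic*)},nosep]
\item\label{A1} the gaps $\lambda_{n+1}-\lambda_n$, $n\geq 1$, are linearly independent over $\Q$;
\item\label{A2} $\scalar{\Phi_{n+1}}{\Theta\Phi_n}\ne0$ for every $n$.
\end{enumerate}
\end{assumption}

This is the standing assumption of \cite{BLP23}. It is made after Theorem~5.4 there and again in the proof of Theorem~2.8, though it is not repeated in the statements. Some assumption is needed, since for $\Theta=0$ the control has no effect. The main results are the following.

\begin{theorem}[{\cite[Theorem~2.8]{BLP23}}]\label{thm:induction}
Consider a quantum induction control system satisfying Assumption~\ref{ass}. Let $r,\varepsilon>0$, $u_0,u_1\in\R$, and let $\Psi_0,\Psi_T\in\Hil$ have equal norms. Then there is an admissible control $u\colon[0,T]\to\R$ with $u(0)=u_0$, $u(T)=u_1$ and
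\[
\norm{\Psi_T-U_u(T)\Psi_0}<\varepsilon .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~2.9]{BLP23}}]\label{thm:boundary}
Consider a quasi-$\delta$ boundary control system with an associated induction system satisfying Assumption~\ref{ass}, and continue its solutions across jumps by \eqref{eq:W}. Let $r,\varepsilon>0$, $u_0,u_1\in\R$, and let $\Psi_0,\Psi_T\in\Hil$ have equal norms. Then there is an admissible control $u\colon[0,T]\to\R$ with $u(0)=u_0$, $u(T)=u_1$ and
\[
\norm{\Psi_T-W_u(T)\Psi_0}<\varepsilon .
\]
\end{theorem}

\begin{remark}
When $u$ jumps from $a$ to $c$, Eq.~\eqref{eq:W} multiplies the state of the boundary system by $e^{i(c-a)\Theta}$. Without this factor Theorem~\ref{thm:boundary} would be false, see Example~\ref{ex:interval}. The result for states that are continuous in time is Theorem~\ref{thm:smooth}.
\end{remark}

\section{Closed semigroups of unitary operators}\label{sec:groups}

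The unitary group $\mathcal U(\Hil)$ is a topological group for the strong operator topology, and closures of sets of unitaries are taken in it. A family $\mathcal K$ of self-adjoint operators is \emph{irreducible} if $\{0\}$ and $\Hil$ are the only closed subspaces invariant under all $e^{itK}$, $K\in\mathcal K$, $t\in\R$. Equivalently, $0$ and $\Id$ are the only orthogonal projections that commute with every $K\in\mathcal K$.

Let $K$ be self-adjoint with an orthonormal basis of eigenvectors $\Phi_n$ and eigenvalues $\lambda_n$. We call $\lambda_m$ \emph{free} if it is not in the $\Q$-linear span of the $\lambda_n$ with $n\ne m$.

\begin{lemma}\label{lem:kronecker}
Let $K$ be as above and let $\mathcal T$ be the closure of $\{e^{-itK}\mid t>0\}$.
\begin{enumerate}[label=\textit{(\roman*)},nosep]
\item $e^{isK}\in\mathcal T$ for all $s\in\R$.
\item If $\lambda_m$ is free and $P=\ketbra{\Phi_m}{\Phi_m}$, then $e^{isP}\in\mathcal T$ for all $s\in\R$.
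\item If the gaps $\lambda_{n+1}-\lambda_n$ are linearly independent over $\Q$, then some eigenvalue is free.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Kronecker's theorem \cite[Chapter~3]{LZ82}: if the real numbers $\theta_1,\dots,\theta_N$ satisfy $\sum k_n\theta_n=0$ for every $k\in\mathbb Z^N$ with $\sum k_n\lambda_n=0$, then $(e^{i\theta_n})_{n\le N}$ is a limit of points $(e^{-it\lambda_n})_{n\le N}$ with $t\in\R$. One can take $t>0$, because a non-empty closed subsemigroup of a compact group is a group. The theorem applies for every $N$ to $\theta_n=s\lambda_n$ and, if $\lambda_m$ is free, to $\theta_m=s$ and $\theta_n=0$ for $n\neq m$. Since unitaries that converge on a basis converge strongly, \textit{(i)} and \textit{(ii)} follow.

For \textit{(iii)}, note that a rational relation $\sum k_n\lambda_n=0$ with $\sum k_n=0$ is a relation among the gaps, and is therefore trivial. So the rational relations form a space of dimension at most one. They involve only finitely many eigenvalues, and any other eigenvalue is free.
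\end{proof}

\begin{proposition}\label{prop:transitive}
Let $\mathcal K$ be an irreducible family and $P$ an orthogonal projection of rank one. If a closed semigroup $\Sem\subset\mathcal U(\Hil)$ contains $e^{itP}$ and $e^{itK}$ for all $t\in\R$ and $K\in\mathcal K$, then it acts transitively on the unit sphere of $\Hil$.
\end{proposition}

\begin{proof}
Consider the closed group $\G=\Sem\cap\Sem^{-1}$, and let $\mathfrak g$ be the set of bounded skew-adjoint $X$ with $e^{tX}\in\G$ for all $t\in\R$. This set is closed in norm and invariant under conjugation by $\G$. It is a real vector space by the Lie product formula, and differentiating $e^{sX}Ye^{-sX}$ shows that it is stable under commutators. Write $P=\ketbra{\Phi}{\Phi}$ and define
\[
X_\xi=\ketbra{\xi}{\Phi}-\ketbra{\Phi}{\xi},\qquad M=\{\xi\in\Hil\mid X_\xi\in\mathfrak g\}.
\]
Then $M$ is a closed real subspace. It contains $\mathbb C\Phi$, because $X_{z\Phi}=(z-\bar z)P$ and $iP\in\mathfrak g$. Since $X_{i\xi}=[X_\xi,iP]$ for $\xi\perp\Phi$, it is a complex subspace. We compare $M$ with the orbit $\G\Phi$.

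\smallskip
\textit{(a) Every unit vector of $M$ lies in $\G\Phi$.} Such a vector is either $e^{i\theta}\Phi=e^{i\theta P}\Phi$, or
\[
e^{i\theta}\cos s\,\Phi+\sin s\,\xi=e^{i\theta P}e^{sX_\xi}\Phi
\]
for some unit vector $\xi\in M$ orthogonal to $\Phi$.

\smallskip
\textit{(b) Every $\eta\in\G\Phi$ with $\scalar{\eta}{\Phi}\ne0$ lies in $M$.} If $\eta=g\Phi$, then $i\ketbra{\eta}{\eta}=g(iP)g^{-1}\in\mathfrak g$, and so
\[
X_{\scalar{\eta}{\Phi}\eta}=\bigl[iP,\,i\ketbra{\eta}{\eta}\bigr]\in\mathfrak g .
\]

Now let $g\in\G$ satisfy $\scalar{g\Phi}{\Phi}\ne0$. By \textit{(a)} and \textit{(b)}, $g\xi\in M$ for every $\xi\in M$ with $\scalar{g\xi}{\Phi}\ne0$. These $\xi$ span $M$, since they include $\Phi$ and any other vector of $M$ becomes one of them on adding $\Phi$. Hence $gM\subset M$. This applies to $g=e^{itK}$ for $K\in\mathcal K$ and small $|t|$, and taking powers gives $e^{itK}M\subset M$ for all $t$. By irreducibility $M=\Hil$, so by \textit{(a)} the orbit $\G\Phi$ is the whole sphere.
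\end{proof}

\section{Dynamics and Controllability}\label{sec:control}

\subsection{Dynamics}

In this subsection no spectral assumption is made. A \emph{path from $a$ to $c$} is a control $u\in C^\infty([0,T])$ with $|u'|<r$ that equals $a$ near $0$ and $c$ near $T$. Let $\Reach(c,a)$ be the closure of the set of propagators $W_u(T)$ of all such paths, of any duration. Paths can be concatenated, and constant paths give $e^{-itL_a}$ for $t>0$. Using Lemma~\ref{lem:kronecker}\textit{(i)}, we get
\begin{equation}\label{eq:R}
\Reach(c,b)\,\Reach(b,a)\subset\Reach(c,a),\qquad e^{itL_a}\in\Reach(a,a)\quad\text{for all }t\in\R .
\end{equation}

\begin{proposition}\label{prop:move}
For all $a,c\in\R$, the identity belongs to $\Reach(c,a)$.
\end{proposition}

\begin{proof}
We first show that every $u\in C^\infty([0,\tau])$ satisfies
\begin{equation}\label{eq:short}
\norm{W_u(\tau)\,e^{i\tau L_{u(0)}}\xi-\xi}\le\tau^2\norm{\Delta^2\xi},\qquad\xi\in\D .
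\end{equation}
Put $D(t)=W_u(t)-e^{-itL_{u(0)}}$ and $f(t)=\scalar{\xi}{D(t)\Psi}$, where $\Psi\in\dom L_{u(0)}$. Applying \eqref{eq:local} to $\xi$ and then to $\Delta\xi$, we find
\[
f'(t)=-i\scalar{\Delta\xi}{D(t)\Psi},\qquad f''(t)=-\scalar{\Delta^2\xi}{D(t)\Psi}.
\]
As $D(0)=0$ and $\norm{D(t)}\le2$, Taylor's formula gives $|f(\tau)|\le\tau^2\norm{\Delta^2\xi}\norm{\Psi}$. The vectors $\Psi$ are dense, so $\norm{D(\tau)^*\xi}\le\tau^2\norm{\Delta^2\xi}$. Applying the unitary $W_u(\tau)$ to $D(\tau)^*\xi$ yields \eqref{eq:short}.

Now fix a path $w\colon[0,T]\to\R$ from $0$ to $c-a$, which exists for $T$ large. Given $n\in\mathbb N$, let $\tau=T/n$ and $a_k=a+k(c-a)/n$. For $1\le k\le n$, the function $w_k(t)=a_{k-1}+w(nt)/n$ on $[0,\tau]$ is a path from $a_{k-1}$ to $a_k$. By \eqref{eq:R},
\[
Z_k=W_{w_k}(\tau)\,e^{i\tau L_{a_{k-1}}}\in\Reach(a_k,a_{k-1}),\qquad Z_n\cdots Z_1\in\Reach(c,a).
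\]
The $Z_k$ are unitary, so \eqref{eq:short} gives, for $\xi\in\D$,
\[
\norm{Z_n\cdots Z_1\xi-\xi}\le\sum_{k=1}^n\norm{Z_k\xi-\xi}\le\frac{T^2}{n}\norm{\Delta^2\xi}.
\]
Since $\D$ is dense, these products converge strongly to $\Id$ as $n\to\infty$.
\end{proof}

\subsection{Controllability}

\begin{proof}[Proof of Theorem~\ref{thm:induction}]
Let $\Sem$ be the closure of the set of propagators $U_u(T)$ of admissible controls. It is a semigroup, because jumps are allowed. Let $a$ be as in Assumption~\ref{ass}. By Lemma~\ref{lem:kronecker}, applied to the constant controls $u=a$, the semigroup $\Sem$ contains $e^{itH_a}$ and $e^{itP}$ for all $t\in\R$, where $P$ is a projection of rank one. A path from $0$ to $c$ has $U_u(T)=e^{-ic\Theta}W_u(T)$, so Proposition~\ref{prop:move} shows that $e^{-ic\Theta}\in\Sem$ for all $c\in\R$.

The pair $\{H_a,\Theta\}$ is irreducible. Indeed, let $\Pi$ be an orthogonal projection commuting with both. The eigenvalues are simple by \ref{A1}, so $\Pi\Phi_n=p_n\Phi_n$ with $p_n\in\{0,1\}$. Then $(p_{n+1}-p_n)\scalar{\Phi_{n+1}}{\Theta\Phi_n}=0$, and by \ref{A2} all the $p_n$ are equal.

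By Proposition~\ref{prop:transitive}, some element of $\Sem$ maps $\Psi_0$ to $\Psi_T$. Hence $\norm{\Psi_T-U_u(T)\Psi_0}<\varepsilon$ for some admissible $u$. Adding constant pieces $u_0$ and $u_1$ of duration $s$ at the two ends replaces $U_u(T)$ by $e^{-isH_{u_1}}U_u(T)e^{-isH_{u_0}}$, which preserves the inequality when $s$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Apply Theorem~\ref{thm:induction} to $e^{-iu_0\Theta}\Psi_0$ and $e^{-iu_1\Theta}\Psi_T$, and use \eqref{eq:W}.
\end{proof}

\section{Conclusions and an application to smooth controls}\label{sec:further}

The proof uses little about the geometry: the existence of the dynamics, the discreteness of the spectra, and the relations \eqref{eq:gauge} and \eqref{eq:local}. As it rests on recurrence, it gives no bound on the control time. On the other hand, the controls in Proposition~\ref{prop:move} have no jumps, and this leads to the following result.

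\begin{theorem}\label{thm:smooth}
Suppose that some $L_a$ has a free eigenvalue, as is the case under \ref{A1}. Fix $r>0$ and $u_0,u_1\in\R$. The following statements are equivalent:
\begin{enumerate}[label=\textit{(\roman*)},nosep]
\item The family $\{L_c\}_{c\in\R}$ is irreducible.
\item For all $\varepsilon>0$ and all $\Psi_0,\Psi_T\in\Hil$ of equal norm, there are $T>0$ and $u\in C^\infty([0,T])$ with $|u'|<r$, $u(0)=u_0$, $u(T)=u_1$ and $\norm{\Psi_T-W_u(T)\Psi_0}<\varepsilon$.
\item The same holds with admissible controls, when the solution of $i\Psi'=L_{u(t)}\Psi$ is kept continuous at the jumps.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:R} and Proposition~\ref{prop:move}, all the sets $\Reach(c,b)$ coincide. Thus $\Reach(u_1,u_0)$ is a closed semigroup that contains $e^{itL_c}$ for all $c,t\in\R$. Lemma~\ref{lem:kronecker}\textit{(ii)} and Proposition~\ref{prop:transitive} now show that \textit{(i)} implies \textit{(ii)}, which trivially implies \textit{(iii)}.

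If \textit{(i)} fails, some orthogonal projection $\Pi\ne0,\Id$ commutes with every $L_c$. It maps strong solutions to strong solutions, so it commutes with the propagators of smooth controls and with their products. Hence \textit{(iii)} fails.
\end{proof}

By \eqref{eq:W}, one may replace $W_u$ by $U_u$ in \textit{(ii)}, so the criterion also covers induction systems with smooth controls. We finish with two examples. The first shows that Assumption~\ref{ass} does not imply \textit{(i)}, and the second that \textit{(i)} can hold together with the hypothesis of Theorem~\ref{thm:smooth}. Both use the next lemma.

\begin{lemma}\label{lem:robin}
Consider $-y''=\lambda y$ on $[0,1]$, with a Dirichlet or Neumann condition at $0$ and with $y'(1)+\alpha y(1)=0$. For all but countably many $\alpha\in\R$, the eigenvalues are linearly independent over $\Q$.
\end{lemma}

\begin{proof}
Write $\alpha=-\cot\beta$ with $0<\beta<\pi$. The Pr\"ufer angle at $x=1$ is a real-analytic function of $\lambda$ with positive derivative, and it maps $\R$ onto $(0,\infty)$ \cite[Section~5.5]{Tes12}. If $\Lambda$ is its inverse, the eigenvalues are $\Lambda(\beta+n\pi)$, $n\ge0$. A rational combination $\sum_{n=m}^Nk_n\Lambda(\beta+n\pi)$ with $k_m\ne0$ is analytic for $\beta>-m\pi$ and diverges as $\beta\downarrow-m\pi$. It therefore has at most countably many zeros, and there are countably many such combinations.
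\end{proof}

\begin{example}\label{ex:interval}
Let $\Omega=[0,1]$ be one edge joining two distinct vertices, with $\delta=0$ at $x=0$ and $\tan(\delta/2)=\alpha$ at $x=1$. Here $\Hil^+(\chi)=H^1(0,1)$ for every $\chi$. So $L_c$ is the Neumann--Robin Laplacian for every $c$, and a solution that is continuous in time equals $e^{-itL_0}\Psi_0$ whatever the control. In this sense the boundary system is not approximately controllable.

Nevertheless, Assumption~\ref{ass} can hold. Choose $\alpha$ as in Lemma~\ref{lem:robin}, so that $H_0=L_0$ satisfies \ref{A1}. Each function $s\mapsto\int_0^1e^{sx}\,\overline{\Phi_{n+1}}\,\Phi_n\,\dd x$ is entire and not identically zero, so there is $s\in(0,1)$ at which none of them vanishes. Then $\Theta(x)=e^{sx}$ satisfies \ref{A2}, and it is associated with $\bar\chi=(1,e^s)$.\triang
\end{example}

\begin{example}\label{ex:loop}
Let $\Omega=[0,1]$ be a loop, with $\bar\chi=(0,1)$ and $\alpha=\tan(\delta/2)\ne0$. The boundary conditions of $L_c$ are
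\[
\Psi(1)=e^{ic}\Psi(0),\qquad \Psi'(1)=e^{ic}\bigl(\Psi'(0)-2\alpha\Psi(0)\bigr).
\]
For $c=\pi/2$ and $\Psi=A\cos kx+Bk^{-1}\sin kx$, with $k^2\in\R$, they become
\[
(\cos k-i)A+k^{-1}\sin k\,B=0,\qquad(2i\alpha-k\sin k)A+(\cos k-i)B=0 .
\]
Since $\cos k$ is real, $A=0$ forces $B=0$. So the eigenvalues $\lambda_n$ of $L_{\pi/2}$ are simple, and its eigenfunctions satisfy $\Psi_n(0)\ne0$. The determinant of the system is $-2i(\cos k+\alpha k^{-1}\sin k)$, so the $\lambda_n$ are the Dirichlet--Robin eigenvalues of Lemma~\ref{lem:robin}.

On the other hand, $f(x)=\sin2\pi x$ spans the eigenspace of $L_0$ for the eigenvalue $4\pi^2$, and Green's formula gives
\[
(\lambda_n-4\pi^2)\scalar{f}{\Psi_n}=2\pi(i-1)\Psi_n(0)\ne0 .
\]
An orthogonal projection commuting with $L_0$ and $L_{\pi/2}$ has $f$ and all the $\Psi_n$ as eigenvectors. They share the same eigenvalue, because $\scalar{f}{\Psi_n}\ne0$, so the projection is $0$ or $\Id$. By Theorem~\ref{thm:smooth}, for all but countably many $\delta$ the loop is approximately controllable by a smooth boundary phase of arbitrarily small slope.\triang
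\end{example}

\end{document}
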